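# ASYNCHRONOUS CONSENSUS IN LARGE NETWORKS WITH REGIME-SWITCHING TOPOLOGIES: A SQUARE-ROOT LAW FOR INDEPENDENT CLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast the topology of a large network may switch if asynchronous consensus is to return the initial average. The $n$ agents interact over connected undirected graphs with gains bounded below, selected by a finite-state Markov chain. Their mean computation times depend on the regime but not on the states. These times are bounded above and below, and are drawn independently across agents with a common mean. Let $\theta=\varepsilon/\mu$ be the ratio of switching frequency to step-size, and let $\lambda$ be the least algebraic connectivity, capped at 1. The results hold for the limit switching differential equation and for the algorithm with memoryless timers. (1) On every such network, apart from a transient and a noise term, the mean square distance to the average is $O((\theta/\sqrt\lambda+1/n)\log^3n)$. (2) The scale $\sqrt\lambda$ is optimal over networks up to logarithms. On a two-regime path with $\theta\gg\sqrt\lambda\log n$, the weights of the agents localize, and for linear initial data the noise-free consensus value has an arcsine limit law. (3) For $\varepsilon=\mu$, there are two-regime paths whose consensus time has a logarithm of order $\sqrt n/\log n$, although either regime alone relaxes in time $O(n^2)$.

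**Key words.** asynchronous algorithm, average consensus, regime switching, random environment, localization

**AMS subject classifications.** 60J27, 60K37, 62L20, 93E15

## 1. Introduction

This paper asks when an asynchronous network respects the constraint that the sum of its states be preserved. In load balancing and resource allocation, agreement on a value other than the average is a failure. Synchronous link control preserves the sum exactly, even under switching [21]. Agents that update on their own timers do not.

Building on [11, 20], Yin, Yuan, and Wang [22] studied asynchronous stochastic approximation with step-size $\mu$ on topologies that switch with frequency $\varepsilon$. When the two are comparable, their limit is a switching differential equation. For undirected graphs and state-independent computation times it reads
$$\pi_i(\alpha(t))\,\dot x_i=-(L_{\alpha(t)}x)_i,\qquad i=1,\dots,n. \tag{1.1}$$
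Here $L_\ell$ is a Laplacian, $\pi_i(\ell)$ is the mean computation time of agent $i$ in regime $\ell$, and $\alpha(\cdot)$ has generator $\theta Q$ with $\theta=\varepsilon/\mu$.

A stated goal of [22] is to meet the sum constraint asymptotically, and Corollary 3.7 there asserts convergence to the initial average $\eta$. This needs further hypotheses. If the $\pi_i$ do not depend on the regime, (1.1) conserves $\sum_i\pi_ix_i$ rather than $\sum_ix_i$. One may still hope that differences between clocks cancel in a large network. For independent clocks and $\theta\ll\lambda$ they do, because agreement precedes the first switch. For faster switching, every switch changes the conserved quantity. The same clocks are met repeatedly, so the errors need not cancel.

Earlier results on the accuracy of randomized consensus [6, 7, 8] concern updates that are independent in time. In their main applications, symmetry or balance supplies the expected weights of the agents. Markov switching with noise is studied in [5], with disagreement as the measure of performance. For time-varying chains, Saloff-Coste and Zúñiga [14] obtain convergence times under the hypothesis that the evolving weights stay comparable to a fixed measure, and they stress that this is hard to check. Adversarial sequences of undirected graphs can be exponentially slow [1, 13]. In (1.1), the expected weights come from the unknown invariant measure of a nonreversible chain in a random environment. Worst-case perturbation bounds such as [18] do not exploit cancellation between agents.

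Under assumptions (A1)–(A3) below, the main findings are the following.

1. On every network, the mean square error is at most
$$K\Big(e^{-c\lambda t}+\Big(\frac{\theta}{\sqrt\lambda}+\frac1n\Big)\log^3n+\mu\sigma^2t\Big),$$
where $\sigma^2$ bounds the noise variance. The graphs of different regimes may be unrelated, their degrees may be unbounded, and the clocks need not be nearly equal. Thus, up to logarithms, $\lambda^{-1/2}$ switches per relaxation time are harmless.
2. There are two-regime paths, with arbitrarily weak variation of gains and clocks, on which averaging fails once $\theta\gg\sqrt\lambda\log n$. The logarithms of the weights then form a Brownian landscape. For faster switching, its barriers determine the consensus time.
3. Independence of the clocks is essential. Without it, averaging can fail when $\theta/\lambda\to\infty$ arbitrarily slowly.

The localization is of the kind discovered by Sinai [17] and extended to strips in [4]. Related random-force landscapes appear in models of molecular motors [10]. Here each regime alone has weights of order $1/n$, and we locate the switching rate at which localization can begin.

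Section 2 sets up the model. Section 3 proves the error bound, and section 4 proves localization. Section 5 gives examples, and section 6 lists limitations. An appendix collects three classical tools.

## 2. Formulation

We write $|\cdot|$ for the Euclidean norm, a prime for transposition, and $\mathbb 1$ for the vector of ones. There are $n\ge3$ agents and a set of regimes $\mathcal M=\{1,\dots,m\}$, $m\ge2$. For symmetric gains $c_{ij}(\ell)\ge0$, put
$$(L_\ell x)_i=\sum_jc_{ij}(\ell)(x_i-x_j),\qquad \mathcal E_\ell(x)=x'L_\ell x .$$

Time is measured on the interpolated scale of (1.1). Given the regime path, the timers are independent Poisson processes, and that of agent $i$ has rate $1/(\mu\pi_i(\alpha(t)))$. When it rings, agent $i$ alone updates:
$$x_i\leftarrow x_i-\mu(L_{\alpha(t)}x)_i+\mu\zeta. \tag{2.1}$$
Each noise variable $\zeta$ is centered, has variance at most $\sigma^2$, and is independent of everything else. We require $\mu\sum_jc_{ij}(\ell)\le1/2$ for all $i,\ell$. The value $\mu=0$ is allowed and stands for (1.1).

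Fix $\kappa\ge1$. We use the following conditions.

**(A1)** The chain $\alpha(\cdot)$ has generator $\theta Q$, where $\theta>0$ and $Q=(q_{\ell k})$ is irreducible.

**(A2)** For each $\ell$, the links with $c_{ij}(\ell)\ge1/\kappa$ form a connected graph on all $n$ agents.

**(A3)** The vectors $\pi_i=(\pi_i(\ell))_{\ell\in\mathcal M}$ are drawn once, independently of one another and of $\alpha(\cdot)$. They lie in $[1/\kappa,\kappa]^m$, and $E\pi_i(\ell)=1$.

The initial data $\alpha(0)$ and $x(0)\in[0,1]^n$ are nonrandom, and $\eta=\mathbb 1'x(0)/n$. With $\lambda_2$ denoting the second smallest eigenvalue, define
$$\lambda=\min\{1,\lambda_2(L_1),\dots,\lambda_2(L_m)\},\qquad \delta=\frac\theta{\sqrt\lambda}+\frac1n,\qquad \beta^2=\delta\log^3n .$$
Expectation given $\pi$ is denoted by $E^\pi$. Positive constants $K$ and $c$ depend only on $Q$ and $\kappa$ and may change between appearances. The notation $a\asymp b$ means $cb\le a\le Kb$.

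*Remark 2.1.* In (1.1), a common mean $E\pi_i(\ell)=\bar\pi(\ell)$ can be absorbed in $L_\ell$, so the value 1 in (A3) is a normalization. The components of a single vector $\pi_i$ may be dependent.

## 3. Asymptotic averaging: $\varepsilon/\mu$ below $\sqrt\lambda$

We take $\sigma=0$ until Theorem 3.6.

### 3.1. Basic properties

Let $\nu$ be the stationary distribution of $Q$, and let $Q^*$ have entries $q^*_{\ell k}=\nu_kq_{k\ell}/\nu_\ell$. A function $h$ on $\Omega=\{1,\dots,n\}\times\mathcal M$ has layers $h(\ell)\in\mathbb R^n$. Consider the irreducible generator
$$(Ah)_i(\ell)=-(L_\ell h(\ell))_i+\theta\pi_i(\ell)\sum_kq^*_{\ell k}h_i(k).$$
Let $\rho$ be its invariant measure of total mass $n$. Write
$$\rho(i,\ell)=\nu_\ell v_i(\ell),\qquad w_i(\ell)=\pi_i(\ell)v_i(\ell).$$
Invariance means that
$$L_\ell v(\ell)=\theta\sum_kq_{\ell k}w(k),\qquad \ell\in\mathcal M. \tag{3.1}$$
Summing over agents shows that $Z=\mathbb 1'w(\ell)$ does not depend on $\ell$. We call $p(\ell)=w(\ell)/Z$ the vector of *mean weights*.

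Let $\mathcal L$ be the generator of $(x(t),\alpha(t))$ given $\pi$, and put
$$S=p(\alpha)'x,\qquad U=\sum_ip_i(\alpha)(x_i-S)^2 .$$
The function $U$ is a quadratic comparison function of the kind used in [19].

**Lemma 3.1.** *We have $\mathcal LS=0$ and*
$$\mathcal LU\le-\frac1{2\kappa}\sum_{i,j}p_i(\alpha)c_{ij}(\alpha)(x_i-x_j)^2. \tag{3.2}$$
*Almost surely $x(t)\to x_\infty\mathbb 1$. Here $x_\infty=\omega'x(0)$ for a random probability vector $\omega$ with $E^\pi\omega=p(\alpha(0))$.*

*Proof.* Suppress the regime. By (3.1), $Z\mathcal LS=-v'Lx+(Lv)'x=0$. For $V=\sum_ip_ix_i^2$, the same identity gives
$$Z\mathcal LV=-\sum_iv_i\Big[\sum_jc_{ij}(x_i-x_j)^2-\mu(Lx)_i^2\Big].$$
By Cauchy–Schwarz, the second term in brackets is at most half of the first. Since $U=V-S^2$ and $\mathcal LS^2\ge0$, (3.2) follows.

Connectivity now implies $E^\pi U(t)\to0$. The evolution is given by stochastic matrices, so $\max_ix_i$ decreases and $\min_ix_i$ increases. Hence they have a common limit of the form $\omega'x(0)$. Its mean is identified by the bounded martingale $S$. □

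### 3.2. Resistance estimates

Join the $m$ copies of each agent by links of conductance $\theta$. The resulting electrical network on $\Omega$ has energy and effective resistance
$$\mathcal B(h)=\sum_\ell\mathcal E_\ell(h(\ell))+\theta\sum_{k<\ell}|h(k)-h(\ell)|^2,\qquad R(a,b)=\sup_h\frac{(h(a)-h(b))^2}{\mathcal B(h)} .$$
Set
$$\operatorname{osc}_ih=\max_{k,\ell}|h_i(k)-h_i(\ell)|,\qquad f_i=\theta\max_{k,\ell}R((i,k),(i,\ell)),\qquad T=\max\{1/\lambda,1/\theta\}.$$
Directly from the definitions,
$$\theta\sum_i(\operatorname{osc}_ih)^2\le\mathcal B(h),\qquad \min_{s\in\mathbb R}|h-s|^2\le KT\mathcal B(h). \tag{3.3}$$

By Lemma A.1, each $\mathcal E_\ell$ dominates a constant multiple of the energy of a path through all the agents. In particular, $\lambda\ge c/n^2$. For an integer $1\le r\le n$, cut this path into *blocks* of at least $r$ and fewer than $2r$ consecutive agents. Cauchy–Schwarz along a block gives $(u_i-u_j)^2\le Kr\mathcal E_\ell(u)$ for $i,j$ in the same block. Applying it in each block $I$ and summing also gives
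$$\sum_I\max_{i\in I}u_i^2\le\frac2r|u|^2+Kr\,\mathcal E_\ell(u). \tag{3.4}$$

**Lemma 3.2.** *For all $a,b\in\Omega$, $\theta R(a,b)\le K\delta$. In particular, $f_i\le K\delta$.*

*Proof.* If $\mathbb 1'u=0$, then $|u|^2\le\mathcal E_\ell(u)/\lambda$. Taking $r=\min\{n,\lceil\lambda^{-1/2}\rceil\}\asymp\lambda^{-1/2}$ in (3.4) gives $\max_iu_i^2\le K\lambda^{-1/2}\mathcal E_\ell(u)$. This bounds the deviation of $h$ from its mean in each layer. The squared difference between two layer means is at most $\mathcal B(h)/(\theta n)$. □

This uniform bound is not enough for the square-root law. An agent whose neighbors change completely between regimes can have $f_i$ much larger than $\sqrt\theta$. The next lemma shows that such agents are sparse.

**Lemma 3.3.** *If $\delta\le1$, then for every $h$,*
$$\theta\sum_if_i^2\max_\ell h_i(\ell)^2\le K\delta^2\Big(\frac{\log n}{T}|h|^2+\mathcal B(h)\Big).$$

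*Proof.* If $\theta\le\lambda$, then $T=1/\theta$ and Lemma 3.2 suffices. Suppose $\theta>\lambda$. Then $c/n^2\le\theta\le1$, $\theta^2\le\delta^2/T$, and $\delta/\theta\le Kn$.

Let $c_1$ be a small constant. Agents with $f_i\le\sqrt\theta/c_1$ contribute at most $K\theta^2|h|^2$. Divide the others into classes according to a pair $k<\ell$ attaining the maximum in $f_i$, and the level $\tau=2^j\sqrt\theta/c_1$ for which $\tau<f_i\le2\tau$. There are $O(\log n)$ nonempty classes, all with $\tau\le K\delta$.

Fix a class and put $r=\lfloor c_1\tau/\theta\rfloor$, which lies in $[1,n]$ if $c_1$ is small. Cut layers $k$ and $\ell$ into blocks. Regard each agent of the class as an edge joining its block in layer $k$ to its block in layer $\ell$. We claim that every set $J$ of these edges touching $s$ blocks satisfies
$$|J|\le2s/\tau. \tag{3.5}$$

Give functions modulo constants the Hilbert norm $\mathcal B^{1/2}$, and define a map into $\mathbb R^J$ by
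$$(\Gamma h)_i=\sqrt\theta\,(h_i(k)-h_i(\ell)). \tag{3.6}$$
It is a contraction, and its squared Hilbert–Schmidt norm is $\sum_{i\in J}f_i$. Define $\Gamma_0$ in the same way, evaluating $h$ in each layer at the first agent of the block containing $i$. Then $\operatorname{rank}\Gamma_0\le s$ and $\|\Gamma-\Gamma_0\|_{HS}^2\le K\theta r|J|$. If $P_0$ is the orthogonal projection onto the range of $\Gamma_0$, then
$$\tau|J|\le\|P_0\Gamma\|_{HS}^2+\|(I-P_0)(\Gamma-\Gamma_0)\|_{HS}^2\le s+Kc_1\tau|J| .$$
This proves (3.5) for small $c_1$.

Consequently, every nonempty $J$ touches some block in at most $4/\tau$ edges. Assign those edges to that block, delete them, and repeat. Each agent of the class is then assigned to one of its two blocks, and no block receives more than $4/\tau$ agents. By (3.3) and (3.4),
$$\sum_{i\in\text{class}}\max_jh_i(j)^2\le\frac K\tau\Big(\frac{|h|^2}r+r\mathcal B(h)\Big)+\frac2\theta\mathcal B(h)\le K\Big(\frac\theta{\tau^2}|h|^2+\frac{\mathcal B(h)}\theta\Big).$$
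Multiply by $4\theta\tau^2$ and sum over the classes, using $\sum\tau^2\le K\delta^2$. □

### 3.3. Mean weights

For $a\in\Omega$, let $h^a$ solve
$$-Ah^a=\frac{1_a}{\rho(a)}-\frac1n,\qquad\rho(h^a)=0,$$
where $\rho(h)=\sum_b\rho(b)h(b)$. The number $g_i^a=\theta\operatorname{osc}_ih^a$ will bound the sensitivity of $\rho(a)$ to the clock of agent $i$.

**Lemma 3.4.** *Let $\delta\le1$, and let $\pi\in[1/\kappa,\kappa]^\Omega$ be any array for which $1/2\le v\le2$. Then, for every $a$,*
$$g_i^a\le Kf_i,\qquad\sum_i(g_i^a)^2\le K\delta,\qquad\sum_ig_i^af_i\le K\delta\log^{3/2}n .$$

*Proof.* Since $\rho\asymp1$ and $Q$ is irreducible,
$$\mathcal D(h):=-\rho(h\,Ah)=\tfrac12\sum_{b,d}\rho(b)A(b,d)(h(d)-h(b))^2\ge c\mathcal B(h).$$

(a) Let $\hat A$ be the adjoint of $A$ in $\ell^2(\rho)$. It is an irreducible generator with the same form $\mathcal D$. For $b\ne d$, solve $-\hat A\phi=1_b/\rho(b)-1_d/\rho(d)$. Then
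$$\phi(b)-\phi(d)=\mathcal D(\phi)\ge c(\phi(b)-\phi(d))^2/R(b,d),$$
so $0\le\phi(b)-\phi(d)\le KR(b,d)$. The maximum principle gives $\phi(d)\le\phi\le\phi(b)$. By duality,
$$|h^a(b)-h^a(d)|=|\phi(a)-\rho(\phi)/n|\le KR(b,d).$$
This proves the first estimate.

(b) We have
$$c\mathcal B(h^a)\le\mathcal D(h^a)=h^a(a)-\rho(h^a)/n\le(\mathcal B(h^a)\max R)^{1/2}.$$
Hence $\sum_i(g_i^a)^2\le\theta\mathcal B(h^a)\le K\delta$.

(c) The last estimate uses entropy to obtain an $\ell^1$ bound, in the spirit of [2]. Put $\phi_t=e^{tA}(1_a/\rho(a)-1/n)$, so that $h^a=\int_0^\infty\phi_t\,dt$. By (3.3), the $\ell^2(\rho)$ norm of $\phi_t$, and hence its maximum norm, is at most $Ke^{-ct/T}$. Also $\phi_t\ge-1/n$. Therefore
$$-KT(\log n)/n\le h^a\le KT .$$
For a sufficiently large constant $K_1$, the function $u=h^a+K_1T(\log n)/n$ satisfies
$$T/n\le u\le KT,\qquad|\sqrt u|^2\le K\rho(u)\le KT\log n .$$
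Using $\rho(A(u\log u-u))=0$, we get
$$-\rho(\log u\,Au)=\sum_{b\ne d}\rho(b)A(b,d)\Big[u(d)\log\frac{u(d)}{u(b)}-u(d)+u(b)\Big].$$
The bracket is at least $(\sqrt{u(d)}-\sqrt{u(b)})^2$. The left side equals $\log u(a)-\rho(\log u)/n\le K\log n$. Thus $\mathcal B(\sqrt u)\le K\log n$.

Finally, $\operatorname{osc}_iu\le2\max_\ell\sqrt{u_i(\ell)}\,\operatorname{osc}_i\sqrt u$. Cauchy–Schwarz and Lemma 3.3 give
$$\sum_ig_i^af_i\le2\mathcal B(\sqrt u)^{1/2}\Big(\theta\sum_if_i^2\max_\ell u_i(\ell)\Big)^{1/2}\le K\delta\log^{3/2}n.\qquad\square$$

Lemma 3.4 presupposes a bound on $v$, which is what we want to prove. We therefore introduce the clocks one at a time and stop if the bound fails. Combining a random order with a stopped martingale is a device also used, for Gaussian elimination, in [12].

**Theorem 3.5.** *Assume (A1)–(A3) and $\beta\le c$. With probability at least $1-1/n$,*
$$\max_{i,\ell}|v_i(\ell)-1|\le K\beta,\qquad\max_{i,\ell}\Big|\frac{np_i(\ell)}{\pi_i(\ell)}-1\Big|\le K\beta .$$

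*Proof.* Let $z_1,\dots,z_n$ be an independent uniform ordering of the agents. At stage $j$, give agents $z_1,\dots,z_j$ their true clocks and give all others the value 1. Let $A^j,\rho^j,v^j$ be the resulting objects and $\mathcal F_j$ the information revealed. Then $v^0\equiv1$ and $v^n=v$. Stop at the first stage at which some entry of $v^j$ leaves $[1/2,2]$.

Consider a stage $j<n$ before stopping, and compute $h^a,g^a$ from $A^j$. Put $z=z_{j+1}$ and $\xi=\pi-1$. Since $\rho^{j+1}A^{j+1}=0$, we have the perturbation identity (cf. [15])
$$\Delta(a):=\frac{\rho^{j+1}(a)}{\rho^j(a)}-1=\rho^{j+1}\big((A^{j+1}-A^j)h^a\big)=\theta\sum_\ell\rho^{j+1}(z,\ell)\xi_z(\ell)(Q^*h^a_z)(\ell).$$
Lemma 3.4 gives $\max|\Delta|\le K(1+\max|\Delta|)f_z$. As $f_z\le K\delta$ is small, it follows that $\max|\Delta|\le Kf_z\le1/2$ and $|\Delta(a)|\le Kg_z^a$. The increment $I_j=\log v^{j+1}(a)-\log v^j(a)$ therefore satisfies
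$$I_j=\theta\sum_\ell\rho^j(z,\ell)\xi_z(\ell)(Q^*h^a_z)(\ell)+O(g_z^af_z).$$

Given $\mathcal F_j$ and $z$, the first term has mean zero. Given $\mathcal F_j$, the agent $z$ is uniform among $n-j$ agents. Lemma 3.4 yields
$$|I_j|\le K\delta,\qquad|E[I_j\mid\mathcal F_j]|\le\frac{K\delta\log^{3/2}n}{n-j},\qquad E[I_j^2\mid\mathcal F_j]\le\frac{K\delta}{n-j}.$$
The predictable part of the stopped process $\log v^j(a)$ is thus at most $K\delta\log^{5/2}n$ in absolute value. Its martingale part has total conditional variance at most $K\delta\log n$.

Apply Freedman's inequality and take a union bound over the $mn$ choices of $a$. With probability at least $1-1/(2n)$, all these martingales stay below $K\sqrt\delta\log n$ in absolute value. On that event, all the stopped processes are bounded by $K\beta<\log2$, so stopping never occurs. This proves the first assertion.

For the second, $np_i(\ell)/\pi_i(\ell)=nv_i(\ell)/Z$ and $Z=\sum_i\pi_i(1)+O(n\beta)$. By Hoeffding's inequality, $|\sum_i\pi_i(1)-n|\le K\sqrt{n\log n}\le Kn\beta$ with probability at least $1-1/(2n)$. □

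### 3.4. Convergence

Theorem 3.5 controls the mean over regime paths. It remains to control the fluctuations around that mean.

**Theorem 3.6.** *Under (A1)–(A3), for all $\theta>0$, all admissible $\mu\ge0$, and all $t\ge0$,*
$$\frac1nE|x(t)-\eta\mathbb 1|^2\le K\Big(e^{-c\lambda t}+\Big(\frac\theta{\sqrt\lambda}+\frac1n\Big)\log^3n+\mu\sigma^2t\Big).$$
*In particular, if $\sigma=0$, $n\to\infty$ with $Q,\kappa$ fixed, and $\theta\log^3n=o(\sqrt\lambda)$, then $E(x_\infty-\eta)^2\to0$.*

*Proof.* (a) *Noise.* Let $\Psi(t,s)$ be the stochastic matrix formed by the updates in $(s,t]$. By linearity, the noise adds $\mu\sum\Psi_{ij}(t,s)\zeta$ to $x_i(t)$, where the sum is over the rings $(s,j)$. Given $\pi$ and $\alpha(\cdot)$, each timer has rate at most $\kappa/\mu$, and $\Psi(t,s)$ depends only on later rings. The second moment of this sum is thus at most
$$\kappa\mu\sigma^2\int_0^tE\sum_j\Psi_{ij}(t,s)^2\,ds\le\kappa\mu\sigma^2t .$$
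We may therefore take $\sigma=0$. Then $x(t)\in[0,1]^n$, so we may also assume $\beta\le c$ and work on the event $G$ of Theorem 3.5. On $G$, $Z\asymp n$ and $p_i(\ell)\asymp1/n$.

(b) *Disagreement.* By (3.2), $\mathcal LU\le-c\mathcal E_\alpha(x)/n\le-c\lambda U$. Hence
$$E^\pi U(t)\le e^{-c\lambda t},\qquad E^\pi\int_0^\infty\mathcal E_{\alpha(t)}(x(t))\,dt\le Kn. \tag{3.7}$$
Since $|x-\eta\mathbb 1|^2/n\le KU+2(S-\eta)^2$, it remains to estimate $S-\eta$.

On $G$, $w-1=\xi+O(\beta)$ entrywise, where $\xi=\pi-1$. Also
$$S(0)-\eta=Z^{-1}(w(\alpha(0))-\mathbb 1)'(x(0)-\eta\mathbb 1).$$
Independence gives $E[(S(0)-\eta)^2;G]\le K\beta^2$.

At the state $(x,\ell)$, the predictable quadratic variation of $S$ grows at the rate
$$\mu\sum_i\frac{p_i(\ell)^2}{\pi_i(\ell)}(L_\ell x)_i^2+\theta\sum_{k\ne\ell}q_{\ell k}\big((p(k)-p(\ell))'x\big)^2. \tag{3.8}$$
The first term is at most $K\mathcal E_\ell(x)/n^2$. We turn to the second.

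(c) *The effect of one switch.* Let $\Lambda$ be the least number, not smaller than $n\beta^2$, such that
$$\theta\big[(w(j)-\mathbb 1)'(h(k)-h(\ell))\big]^2\le\Lambda\,\mathcal B(h)\quad\text{for all }h,j,k,\ell .$$
Define $\Gamma$ by (3.6), now for all $n$ agents. It is a contraction, and independence gives
$$E\|\Gamma^*\xi(j)\|^2\le K\|\Gamma\|_{HS}^2\le K\sum_if_i\le Kn\delta .$$
Since $w-1=\xi+O(\beta)$, it follows that $E[\Lambda;G]\le Kn\beta^2$.

From (3.1), $Q\mathbb 1=0$, and $\nu Q=0$,
$$\sum_\ell\nu_\ell\mathcal E_\ell(v(\ell))=\theta\sum_{\ell,k}\nu_\ell q_{\ell k}(v(\ell)-v(k))'(w(k)-\mathbb 1)\le K\sqrt{\theta\Lambda\mathcal B(v)} .$$
The remaining part of $\mathcal B(v)$ is at most $K\theta n\beta^2$. Hence $\mathcal B(v)\le K\theta\Lambda$.

Let $h$ be any function with $h(\ell)=x$, and put $y_k=w(k)'x$. By (3.1),
$$(Qy)_j=\theta^{-1}v(j)'L_jh(j)+\sum_kq_{jk}(w(k)-\mathbb 1)'(h(\ell)-h(j)).$$
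Both terms are bounded in absolute value by $K(\Lambda\mathcal B(h)/\theta)^{1/2}$. Irreducibility gives $|y_k-y_\ell|\le K|Qy|$. The second term of (3.8) is therefore at most $K\Lambda\mathcal B(h)/n^2$.

(d) *Choice of $h$.* We cannot put $x$ in every layer, because it may have large energy in the other graphs. Instead we use possible future states. Start the process at $(x,\ell)$ and put
$$\Phi(x,\ell)=\theta E^\pi_{x,\ell}\int_0^{1/\theta}\mathcal E_{\alpha(s)}(x(s))\,ds .$$
Let $\bar x(\cdot)$ be its conditional mean given the regime path, which solves (1.1).

In a fixed regime, (1.1) is generated by a nonpositive self-adjoint operator for the norm $|u|_\pi^2=\sum_i\pi_iu_i^2$. Since $(1-e^{-s})^2\le1-e^{-2s}$ for $s\ge0$, on an interval without switches we have
$$|\bar x(t_2)-\bar x(t_1)|_\pi^2\le|\bar x(t_1)|_\pi^2-|\bar x(t_2)|_\pi^2=2\int_{t_1}^{t_2}\mathcal E_\alpha(\bar x)\,dt .$$

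Let $s$ be independent and uniform on $[0,1/\theta]$. For $k\ne\ell$, let $F_k$ be the event that $\alpha(s)=k$ and fewer than $m$ switches occur before $s$. Its probability is positive and depends only on $Q$, $k$, and $\ell$. The last display and Jensen's inequality give
$$E^\pi_{x,\ell}\big[\mathcal E_k(\bar x(s))+\theta|\bar x(s)-x|^2\bigm|F_k\big]\le K\Phi(x,\ell).$$
Choose an outcome satisfying this bound, and let $h(k)$ be its value of $\bar x(s)$. Doing this for each $k\ne\ell$ gives $\mathcal B(h)\le\mathcal E_\ell(x)+K\Phi(x,\ell)$.

(e) *Completion.* By the Markov property, Fubini's theorem, and (3.7),
$$E^\pi\int_0^\infty\Phi(x(t),\alpha(t))\,dt\le Kn .$$
Integrating (3.8) gives $E^\pi(S(t)-S(0))^2\le K(1+\Lambda)/n$ on $G$. The expectation of this bound on $G$ is at most $K\beta^2$. □

## 4. Localization: $\varepsilon/\mu$ above $\sqrt\lambda$

Take $\sigma=0$, two regimes with $q_{12}=q_{21}=1$, and a path of $n=NB+1$ agents. Link $i$ joins agents $i$ and $i+1$. Divide the links into $N$ consecutive segments of length $B$. Fix $\gamma\in(0,1)$ and let
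$$(c_i(1),c_i(2))=\begin{cases}(1+\gamma,1-\gamma)&\text{in odd segments},\\(1-\gamma,1+\gamma)&\text{in even segments}.\end{cases}$$
After enlarging $\kappa$ if necessary, (A2) holds and $\lambda\asymp n^{-2}$. Put $\vartheta=\min\{\theta,1\}$. We use one more condition.

**(A4)** The $\pi_i$ satisfy (A3) and have a common law, not depending on $n$, with $P(\pi_i(1)\ne\pi_i(2))>0$.

Constants may now also depend on $\gamma$ and on this law.

### 4.1. Basic recursion

Let $r_i=(1/c_i(1),1/c_i(2))'$. Define vectors in $\mathbb R^2$ from the two ends of the path by $y_1=\theta\pi_1$, $\tilde y_n=\theta\pi_n$, and
$$y_{i+1}=\theta\pi_{i+1}+\frac{y_i}{1+r_i'y_i},\qquad\tilde y_i=\theta\pi_i+\frac{\tilde y_{i+1}}{1+r_i'\tilde y_{i+1}} . \tag{4.1}$$
Put $Y_i=y_i+\tilde y_i-\theta\pi_i$.

Segments $b$ and $b+1$ meet at agent $z=bB+1$. The *window* of this junction consists of the agents within distance $\lfloor(B-1)/2\rfloor$ of $z$. Distinct windows are disjoint. Let $X_b$ be the value of
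$$\frac{Y_z(1)-Y_z(2)}{Y_z(1)+Y_z(2)} \tag{4.2}$$
when (4.1) is run on that window alone. Let $\psi(u)=\log\frac{1+\gamma u}{1-\gamma u}$.

**Lemma 4.1.** *For every $\pi\in[1/\kappa,\kappa]^\Omega$, there are positive numbers $C_1,\dots,C_N$ such that $v_i(\ell)\asymp C_b$ for all agents $i$ of segment $b$ and both $\ell$, and*
$$\log C_{b+1}-\log C_b=(-1)^{b+1}\psi(X_b)+O(e^{-cB\sqrt\vartheta}).$$

*Proof.* Put $J_i=c_i(1)(v_{i+1}(1)-v_i(1))$ and $J_0=J_n=0$. Write $[y,v]=y(1)v(1)-y(2)v(2)$. Equation (3.1) gives
$$c_i(2)(v_{i+1}(2)-v_i(2))=-J_i,\qquad J_i-J_{i-1}=[\theta\pi_i,v_i].$$
Thus, if $c(1),c(2)$ are the gains of segment $b$, the quantity $C_b=c(1)v_i(1)+c(2)v_i(2)$ is constant on that segment.

Since $[y,v_{i+1}-v_i]=(r_i'y)J_i$ for every $y$, induction gives $J_i=[y_i,v_i]$ and $-J_{i-1}=[\tilde y_i,v_i]$. Hence $[Y_i,v_i]=0$. The vector $Y_i$ is a positive combination of the $\pi_j$, so $v_i(1)\asymp v_i(2)\asymp C_b$.

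Let $X_b^*$ be (4.2) computed on the whole path. At the junction, $v_z$ is proportional to $(1-X_b^*,1+X_b^*)$. Therefore $\log(C_{b+1}/C_b)=(-1)^{b+1}\psi(X_b^*)$.

It remains to compare $X_b^*$ with $X_b$. A step of (4.1) is the projective action, on $(y/\sqrt\theta,1)$, of the positive $3\times3$ matrix
$$\begin{pmatrix}I+\theta\pi r'&\sqrt\theta\,\pi\\ \sqrt\theta\,r'&1\end{pmatrix}.$$
Let $k_0=\lceil2/\sqrt\vartheta\rceil$. If $\theta\le1$, a product of $k_0$ such matrices has all its entries in $[c,K]$. The upper bound follows from $(1+K\sqrt\theta)^{k_0}\le K$. The lower bound follows from the terms with at most two off-diagonal factors. If $\theta>1$, a single step gives $y(\ell)\asymp\theta$. In both cases, from any nonnegative initial vector,
$$y(1)\asymp y(2)\asymp\theta/\sqrt\vartheta\quad\text{after at least }k_0\text{ steps}. \tag{4.3}$$

By Birkhoff's theorem, each group of $k_0$ steps contracts Hilbert's metric by a fixed factor. The window values and the whole-path values of $y_z$ therefore have entrywise ratios $1+O(e^{-cB\sqrt\vartheta})$ once $B\sqrt\vartheta$ is large. The same holds for $\tilde y_z$, and hence for $Y_z\ge\max\{y_z,\tilde y_z\}$. For bounded $B\sqrt\vartheta$, the asserted error bound is trivial. □

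**Lemma 4.2.** *Under (A4), the $X_b$ are independent and identically distributed. If $B\sqrt\vartheta$ is sufficiently large, then $\operatorname{Var}\psi(X_b)\asymp\sqrt\vartheta$.*

*Proof.* The windows are disjoint, odd and even windows are mirror images, and (4.2) is invariant under reflection. This proves the first claim. Since $\psi'\asymp1$ on $[-1,1]$, it suffices to estimate $\operatorname{Var}X_b$. Work in one window with center $z$, and put $d_i=\pi_i(1)-\pi_i(2)$. These variables are centered and nondegenerate.

(a) Suppose $\theta\le e_0^2$, where $e_0$ is a small constant. The difference $D_i=y_i(1)-y_i(2)$ satisfies
$$D_{i+1}=\theta d_{i+1}+D_i/(1+r_i'y_i),$$
and $d_{i+1}$ is independent of $y_i$. Thus $ED_{i+1}^2\le K\theta^2+ED_i^2$. After $k_0$ steps, (4.3) supplies a factor $1-c\sqrt\theta$ on the last term. It follows that $ED_i^2\le K\theta^{3/2}$, and likewise from the right. Hence $EX_b^2\le K\sqrt\theta$.

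For the lower bound, let $k=\lceil e_0/\sqrt\theta\rceil$ and $Y^\circ=y_{z-k}+\tilde y_z-\theta\pi_z$. This vector is independent of $\pi_{z-k+1},\dots,\pi_z$. Let $\Sigma^\circ\asymp\sqrt\theta$ and $D^\circ$ be the sum and the difference of its entries. By (4.1),
$$Y_z-Y^\circ=\sum_{i=z-k}^{z-1}\Big(\theta\pi_{i+1}-\frac{r_i'y_i}{1+r_i'y_i}\,y_i\Big).$$
The sum of the entries of this vector is $O(e_0\sqrt\theta)$. Their difference is $\theta\sum d_{i+1}$ plus an error of $L^2$ norm $O(e_0\theta^{3/4})$. Consequently,
$$\Big\|X_b-\frac{D^\circ+\theta\sum_{i=z-k+1}^zd_i}{\Sigma^\circ}\Big\|_{L^2}\le Ke_0\theta^{1/4}.$$
Given $Y^\circ$, the fraction has variance at least $ck\theta\ge ce_0\sqrt\theta$. The standard deviation of $X_b$ is thus at least $(c\sqrt{e_0}-Ke_0)\theta^{1/4}$, with $c,K$ independent of $e_0$. Fix $e_0$ so that the coefficient is positive.

(b) Suppose $\theta>e_0^2$. By (4.1), $Y_z=\theta\sum_ia_i\pi_i$ with $a_z=1$ and $0<a_i\le(1+c)^{-|i-z|}$. Choose $u>0$ such that $\{d_i\ge u\}$ and $\{d_i\le-u\}$ both have positive probability. For a sufficiently large fixed $k$, having $d_i\ge u$ for all $|i-z|\le k$ forces $X_b\ge c$. Having $d_i\le-u$ there forces $X_b\le-c$. Both events have probability bounded below, so $\operatorname{Var}X_b\asymp1$. □

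### 4.2. Limit theorem

Let $t_n=t_n(\pi)$ be the least time at which $E^\pi[\max_ix_i(t)-\min_ix_i(t)]\le1/2$ for all $x(0)\in[0,1]^n$ and both initial regimes. Let $W$ be standard Brownian motion on $[0,1]$, and put
$$H(W)=\sup_{0\le u\le1}\Big[\min\Big\{\sup_{[0,u]}W,\ \sup_{[u,1]}W\Big\}-W(u)\Big].$$
This variable is almost surely positive.

**Theorem 4.3.** *Consider the paths above under (A4). Let $n\to\infty$ with*
$$B\sqrt\vartheta/\log n\to\infty,\qquad N\sqrt\vartheta\to\infty .$$
*There are deterministic $s_n$ with $s_n^2\asymp N\sqrt\vartheta$ such that, for any admissible step-sizes, the following hold.*

(i) *The process $W_n(u)=s_n^{-1}\log\big(p_{\lceil nu\rceil\vee1}(1)/p_1(1)\big)$ converges weakly to $W$.*

(ii) *If $x_i(0)=i/n$, then $\eta\to1/2$, whereas*
$$P(x_\infty\le u)\to\frac2\pi\arcsin\sqrt u,\qquad0\le u\le1 .$$

(iii) *If also $s_n/\log n\to\infty$, then $s_n^{-1}\log t_n$ converges in distribution to $H(W)$.*

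*Proof.* (i) Put $s_n^2=N\operatorname{Var}\psi(X_1)$. By Lemma 4.1, uniformly for $i$ in segment $b$,
$$\log\frac{p_i(1)}{p_1(1)}=\sum_{j<b}(-1)^{j+1}\big(\psi(X_j)-E\psi(X_j)\big)+O(1).$$
Indeed, the means cancel in pairs and $Ne^{-cB\sqrt\vartheta}\to0$. The summands are independent, centered, uniformly bounded, and of equal variance, and $s_n\to\infty$. The functional central limit theorem for triangular arrays applies.

(ii) By Skorohod representation, we may assume that $W_n\to W$ uniformly. Almost surely $W$ has a unique maximizer $u^*$, which has the arcsine law. Any maximizers $u_n$ of $W_n$ converge to $u^*$. Since $s_n\to\infty$ and $p_i(1)\asymp p_i(2)$, the total weight outside any neighborhood of $u^*$ tends to zero. By Lemma 3.1,
$$E^\pi|x_\infty-u_n|\le\sum_ip_i(\alpha(0))\,|i/n-u_n|\to0 .$$

(iii) Write $p_i=p_i(1)$. Lemma 4.1 gives $p_i(2)\asymp p_i\asymp p_{i+1}$, and hence $\min_{i,\ell}p_i(\ell)\ge K^{-n}$. Define
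$$M_n=\max_{k<n}\frac{\min\{\sum_{i\le k}p_i,\ \sum_{i>k}p_i\}}{p_k}.$$
We show that $cM_n\le t_n\le Kn^2M_n$.

Cauchy–Schwarz along the path gives
$$U=\sum_{i<j}p_i(\alpha)p_j(\alpha)(x_i-x_j)^2\le KnM_n\sum_kp_k(x_{k+1}-x_k)^2 .$$
By (3.2), $E^\pi U(t)\le e^{-ct/(nM_n)}$. Since $(\max x-\min x)^2\le K^nU$, the upper bound follows.

For the lower bound, let $k$ attain $M_n$ and take $x_i(0)=1_{\{i>k\}}$. The function $F=\sum_{i\le k}p_i(\alpha)x_i$ starts at zero. By (3.1),
$$\mathcal LF=Z^{-1}c_k(\alpha)\big(v_k(\alpha)x_{k+1}-v_{k+1}(\alpha)x_k\big)\le Kp_k .$$
Hence $E^\pi\min_ix_i(t)\le Kt/M_n$. The same argument for $\sum_{i>k}p_i(\alpha)(1-x_i)$ gives $E^\pi[1-\max_ix_i(t)]\le Kt/M_n$. Thus $t_n\ge cM_n$.

Replacing each sum in $M_n$ by its largest term now gives $\log t_n=s_nH(W_n)+O(\log n)$. The functional $H$ is continuous in the uniform norm, so (i) completes the proof. □

## 5. Illustrative examples

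*Example 5.1 (the threshold).* In section 4, take $N=B$. These networks do not depend on $\theta$, and $\sqrt\lambda\asymp1/n$. If $n\theta\log^3n\to0$, Theorem 3.6 gives averaging. If $n\theta/\log^2n\to\infty$, Theorem 4.3 gives the arcsine law.

A slightly better choice is available when the network may depend on $\theta$. For $\theta\le1$, the product of the two quantities required to diverge in Theorem 4.3 is $(n-1)\theta/\log n$. Letting both diverge slowly gives failure with $\theta/(\sqrt\lambda\log n)\to\infty$ arbitrarily slowly. Thus $\sqrt\lambda$ in Theorem 3.6 cannot be replaced by $\lambda^a$ for any $a<1/2$.

*Example 5.2 (comparable or fast switching).* Take $\theta\ge1$ and $B=\lceil\log^2N\rceil$. Theorem 4.3 shows that $\log t_n$ is of order $\sqrt n/\log n$ in probability. Either regime alone has relaxation time $O(n^2)$. This holds for every fixed $\gamma\in(0,1)$ and every law satisfying (A4).

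*Example 5.3 (dependent clocks).* On the path of section 4, let $\pi_i=(1+\gamma,1-\gamma)$ in odd windows, $(1-\gamma,1+\gamma)$ in even windows, and $(1,1)$ elsewhere. Then toss one fair coin, and on tails exchange the two components of every $\pi_i$. All of (A3) holds except independence between agents.

On heads, $X_b=(-1)^{b+1}\gamma$. If $B\sqrt\vartheta\to\infty$, Lemma 4.1 shows that $\log C_b$ increases by $\psi(\gamma)+o(1)$ at every junction. On tails, it decreases by that amount. If also $N\to\infty$ and $x_i(0)=i/n$, the consensus value tends in probability to 1 on heads and to 0 on tails. Here $\theta/\lambda$ may diverge arbitrarily slowly.

*Example 5.4 (lattices).* Let $R_*$ be the largest effective resistance between two agents within a regime, and put $\delta_0=\theta R_*+1/n$. The proof of Lemma 3.2 gives $\theta R\le K\delta_0$. Lemma 3.3 then holds trivially with $\delta_0\sqrt{\theta T}\ge\delta_0$ in place of $\delta$, and the remaining proofs are unchanged.

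If every regime is a cube in $\mathbb Z^d$, $d\ge3$, with gains of order one, then $R_*=O(1)$ and $\lambda\asymp n^{-2/d}$. Averaging then holds under the weaker condition $\theta\log^2n=o(\lambda^{1/3})$.

## 6. Further remarks

The square-root law is a worst-case statement over networks, as Example 5.4 shows. We have not determined the behavior between $\sqrt\lambda/\log^3n$ and $\sqrt\lambda\log n$. For $\mu>0$ the timers are memoryless, and general renewal timers are covered only through the limit (1.1). State-dependent computation times and graphs that are only jointly connected remain open.

Within (A1)–(A3), the sum constraint sought in [22] holds in the large-network limit when $\varepsilon/\mu$ is below $\sqrt\lambda$ by a polylogarithmic factor. The condition $\varepsilon\ll\mu$ alone does not ensure it.

## Appendix. Three classical tools

The first is a quadratic form version of Sekanina's ordering [16].

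**Lemma A.1.** *Under (A2), for each $\ell$ the agents can be listed as $i_1,\dots,i_n$ so that $\sum_j(u_{i_{j+1}}-u_{i_j})^2\le6\kappa\,\mathcal E_\ell(u)$ for all $u$.*

*Proof.* Take a spanning tree with gains at least $1/\kappa$ and traverse it depth first, using each edge twice. List vertices of even depth at their first visit and vertices of odd depth at their last visit.

Among any three consecutive positions of the traversal, one is listed. Two downward steps give first visits of opposite parities. Two upward steps give last visits of opposite parities. A downward step followed by an upward step passes through a leaf. An upward step followed by a downward step gives a last visit and a first visit at equal depth.

Successive listed vertices are therefore at most three steps apart in the traversal. Apply Cauchy–Schwarz and sum. □

**Freedman's inequality** [9]. Let a martingale start at zero, have increments bounded by $b$, and have total conditional variance at most $s$. The probability that its absolute value ever reaches $y>0$ is at most $2\exp(-y^2/(2s+2by))$.

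**Birkhoff's theorem** [3]. Hilbert's metric on positive vectors is $d(u,y)=\log\max_{i,j}(u_iy_j)/(u_jy_i)$. If a positive matrix maps the positive cone to a set of diameter at most $D$, it contracts $d$ by the factor $\tanh(D/4)$.
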